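\documentclass[aps,groupedaddress,floatfix]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\claim}[2]{\medskip\noindent{\bf #1.} {\itshape #2}\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}
\begin{document}

\title{Giant cluster transition in the replica Bethe ansatz
for one-dimensional directed polymers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For the continuum directed polymer of length $t$ with both ends at the origin,
the $N$-th moment of the partition function is a sum of positive terms,
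one for each partition of the $N$ replicas into bound clusters.
We determine which terms carry the sum as $N\to\infty$, with $t$ allowed to
depend on $N$. A cluster holding a positive fraction of the replicas appears
when $N\sqrt{2\pi t}$ crosses $\zeta(3/2)$. In the critical window the largest
clusters have size of order $N^{2/3}$. Their rescaled sizes converge in law to
the squared overlaps between the spike and the eigenvectors of a critically
spiked GUE matrix. The one-cluster states exhaust the sum only beyond a second
threshold, $N^{2}t\approx 8\ln N$, where the number of unbound replicas is
asymptotically Poisson. We also prove a closed formula for the $N$-th moment
whose relative error tends to zero as $N\to\infty$, uniformly in $t>0$.
\end{abstract}

\maketitle

\begin{center}
{\bf \large Contents}

\medskip

\begin{tabular}{l}
{\bf I. Introduction}\\
{\bf II. Mapping to an ideal Bose gas}\\
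{\bf III. Statistics of the clusters}\\
{\bf IV. Conclusions}\\[2mm]
{\bf Appendix A: Fredholm determinant with a Bose factor}\\
\hspace{5mm} 1. Smooth symbols\\
\hspace{5mm} 2. Extraction of the pole\\
{\bf Appendix B: Replica partition function}\\
\hspace{5mm} 1. Contour representation\\
\hspace{5mm} 2. Bounded density\\
\hspace{5mm} 3. Large density and the ground state\\
{\bf Appendix C: Levels in the critical window}
\end{tabular}
\end{center}

\section{Introduction}

The continuum directed polymer is an elastic string in a Gaussian white noise
potential in $1+1$ dimensions. The temperature and the strength of the disorder
can be absorbed into its length $t$; in the notation of Dotsenko \cite{D},
$t=\beta^{5}u^{2}L$. We fix both ends at the origin. The partition function $Z$
is then the value at $(t,0)$ of the It\^o solution of the stochastic heat
equation $\partial_tZ=\frac12\partial_x^2Z+\dot{\mathcal W}Z$ with
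$Z(0,\cdot)=\delta$.

The moments of $Z$ are propagators of $N$ attracting bosons \cite{Kardar}.
An eigenstate of these bosons consists of $M$ bound clusters (Bethe strings),
whose sizes $n_1\ge\dots\ge n_M$ form a partition ${\bf n}$ of $N$.
Summation over all eigenstates gives \cite{D,CLR}
\begin{equation}
\label{moment}
\overline{Z^{N}}=N!\,e^{-Nt/24}A_N,\qquad
A_N=\sum_{{\bf n}\vdash N}W({\bf n}),
\end{equation}
\begin{equation}
\label{W}
W({\bf n})=\frac{1}{\prod_m s_m!}\int_{\R^M}
\prod_{\alpha=1}^{M}\frac{dq_\alpha}{2\pi n_\alpha}\,
e^{-tn_\alpha q_\alpha^2/2+tn_\alpha^3/24}
\prod_{\alpha<\alpha'}
\frac{4(q_\alpha-q_{\alpha'})^2+(n_\alpha-n_{\alpha'})^2}
     {4(q_\alpha-q_{\alpha'})^2+(n_\alpha+n_{\alpha'})^2},
\end{equation}
where $s_m$ is the number of clusters of size $m$ and $A_0=1$.
This formula has since been proved \cite{BG,Ghosal}.
Kardar kept only the ground state term $M=1$.
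In \cite{D,CLR} all the terms were kept, and this led to the Tracy--Widom law,
obtained by other means in \cite{SS,ACQ}.

Every term in Eq.~(\ref{moment}) is positive. Hence
\begin{equation}
\label{law}
\PP_N({\bf n})=W({\bf n})/A_N
\end{equation}
is a probability law on partitions of $N$, and one can ask what a typical
contributing eigenstate looks like. For fixed $N$ the replicas are all unbound
as $t\to0$ and all bound together as $t\to\infty$. To our knowledge the passage
between these extremes has not been studied. We describe it for large $N$.

Earlier work concerns the size of the whole sum. Logarithmic asymptotics of high
moments were proved at fixed $t$ by Chen \cite{Chen} and for $N^2t\to\infty$ by
Tsai \cite{TsaiHigh}, for related initial data. Corwin and Ghosal \cite{CG}
obtained bounds that match up to constants when $t$ is bounded below.
The regime $N^2t\asymp1$ is that of short-time large deviations. Their rate
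function was found by Le Doussal, Majumdar, Rosso and Schehr \cite{LMRS}.
It has two branches, which join analytically at the height $\ln\zeta(3/2)$.
Corrections were computed, as formal expansions, by Krajenbrink, Le Doussal and
Prolhac \cite{KLP}. The second branch was attributed to a soliton of the weak
noise equations in \cite{KL}; see \cite{LT,TsaiWNT} for rigorous results.
We shall see that at this point, where the rate function is regular, the law
(\ref{law}) has a phase transition.

To state the results, put
\begin{equation}
\label{units}
V=\frac{1}{\sqrt{2\pi t}},\qquad
\tau=\Bigl(\frac t2\Bigr)^{1/3}=(2\sqrt\pi\,V)^{-2/3},\qquad
\rho=\frac NV,\qquad \rho_c=\zeta(3/2).
\end{equation}
We call $\rho$ the density. Write
$\ell_p(\mu)=\Li_p(e^{-\mu})=\sum_{n\ge1}n^{-p}e^{-n\mu}$ and $w_+=\max(w,0)$,
and for real $w$ define
\begin{equation}
\label{rhoPhi}
\varrho(w)=\ell_{3/2}(w^2)+4\sqrt\pi\,w_+,\qquad
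\Phi(w)=w^2\varrho(w)+\ell_{5/2}(w^2)-\tfrac{8}{3}\sqrt\pi\,w_+^3 .
\end{equation}
The function
\begin{equation}
\label{G}
G(\mu)=\ell_{5/2}(\mu)-\tfrac43\sqrt\pi\,\mu^{3/2}
=\zeta(5/2)-\rho_c\mu+O(\mu^2)
\end{equation}
is analytic for $|\im\mu|<2\pi$. Therefore $\varrho(w)=2\sqrt\pi w-G'(w^2)$ is
real analytic, and so is $\Phi$, because $\Phi'=w^2\varrho'$.
We have $\varrho'>0$ everywhere. The inequality
$\ell_{1/2}(\mu)\le\sqrt{\pi/\mu}$ gives
$\varrho'(w)\ge\varrho'(0)=2\sqrt\pi$ for $w\ge0$. Thus the equation
\begin{equation}
\label{w}
\varrho(w)=\rho
\end{equation}
has a unique solution, and its sign is that of $\rho-\rho_c$.
From now on $w$ denotes this solution.
Let $M_m$ be the number of clusters with at least $m$ particles.

\claim{Theorem 1 (giant cluster)}{Let $N\to\infty$ and
$\rho\to\rho_*=\varrho(w_*)\in(0,\infty)$. Under $\PP_N$, for every fixed $m\ge1$,
\begin{equation}
\label{LLN}
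\frac{M_m}{V}\to\frac{e^{-mw_*^2}}{m^{3/2}},\qquad
\frac{n_1}{V}\to4\sqrt\pi\,(w_*)_+
\end{equation}
in probability. There is a constant $C=C(\rho_*)$ such that, with probability
tending to one, $n_1\le C\ln N$ if $\rho_*<\rho_c$, and $n_2\le C\ln N$ if
$\rho_*>\rho_c$.}

The critical behavior is described by a random matrix. Let $H_0$ be an
$n\times n$ GUE matrix with density proportional to $e^{-\Tr H_0^2/2}$,
let ${\bf e}$ be a unit vector, and put
\begin{equation}
\label{spike}
H=H_0+\omega\,{\bf e}{\bf e}^*,\qquad \omega=\sqrt n+\theta n^{1/6}.
\end{equation}
This is the critical window of the Baik--Ben Arous--P\'ech\'e transition
\cite{BBP,Peche}. Let $E_1>E_2>\dots$ be the eigenvalues of $H$, and let $o_k$ be
the squared overlap of ${\bf e}$ with the $k$-th unit eigenvector.
We use two known facts about the limit $n\to\infty$ at fixed $\theta$
(\cite{BW}, Lemma 6 and Theorem 2).
First, the numbers $n^{1/6}(E_k-2\sqrt n)$ converge jointly in law to the points
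$\xi_1^\theta>\xi_2^\theta>\dots$ of the determinantal process with kernel
\begin{equation}
\label{Ktheta}
K_\theta(a,a')=K(a,a')+\Ai(a)g_\theta(a'),\qquad
g_\theta(a)=e^{\theta a-\theta^3/3}-\int_0^\infty e^{-\theta y}\Ai(a+y)\,dy,
\end{equation}
where $K$ is the Airy kernel. Second, each $n^{1/3}o_k$ converges in law to a
finite random variable $X_k^\theta$. Another description of these variables is
given in \cite{BWZ}.

\claim{Theorem 2 (critical window)}{Let $N\to\infty$ and
$\tau(N-\rho_cV)\to\theta\in\R$, so that
$\tau\sim(\rho_c/2\sqrt\pi N)^{2/3}$. Then $(\tau n_1,\tau n_2,\dots)$ converges
in finite-dimensional distributions to the decreasing rearrangement of
$(X_k^\theta)_{k\ge1}$, the joint limit of the overlaps $n^{1/3}o_k$.
For $x_1,\dots,x_l\ge0$ with sum $x$,
\begin{equation}
\label{survival}
\PP\bigl(X_k^\theta\ge x_k,\ k\le l\bigr)
=e^{[(\theta-x)^3-\theta^3]/3}\;
\E\exp\Bigl(\sum_{k\le l}x_k\,\xi_k^{\theta-x}\Bigr),
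\end{equation}
and for $x>0$,
\begin{equation}
\label{intensity}
\E\,\#\{k:X_k^\theta\ge x\}
=\frac{e^{-x(x/2-\theta)^2}}{2\sqrt\pi\,x^{3/2}}
+\frac12\erfc\Bigl(\sqrt x\,\bigl(\tfrac x2-\theta\bigr)\Bigr).
\end{equation}}

The next statement says exactly when the term kept by Kardar is the whole sum.

\claim{Theorem 3 (ground state)}{Put $\lambda=Ve^{-N^2t/8}$.
As $N\to\infty$, uniformly in $t>0$,
\begin{equation}
\label{ground}
\PP_N(M=1)=e^{-\lambda}+o(1).
\end{equation}
If $\lambda\to\lambda_*<\infty$, then with probability tending to one all
clusters except the largest are single particles, and their number converges in
law to a Poisson variable of mean $\lambda_*$.}

For example, if $N^2t/8=\ln N-\frac12\ln(16\pi\ln N)+x$, the share of the ground
state tends to $\exp(-e^{-x})$.

The proofs require $A_N$ up to a factor $1+o(1)$. Let $B$ be the positive real
analytic function on $\R$ determined by
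\begin{equation}
\label{B}
\frac{B'(w)}{B(w)}=\frac{4\pi-\varrho'(w)^2}{8\pi w},\qquad
B(w)\sim|w|^{1/2}\quad(w\to-\infty).
\end{equation}

\claim{Theorem 4 (replica partition function)}{As $N\to\infty$ through the
integers, uniformly in $t>0$,
\begin{equation}
\label{main}
A_N=\bigl(1+o(1)\bigr)\,\frac{B(w)}{\sqrt{\pi V\varrho'(w)}}\;e^{V\Phi(w)} .
\end{equation}}

At fixed $\rho$ the exponent in Eq.~(\ref{main}) is equivalent to the rate
function of \cite{LMRS}, and for $\rho<\rho_c$ the prefactor agrees with
Eq.~(9) of \cite{KLP}. The contribution of Theorem 4 is a proof, and the
uniformity in $t$, which includes the critical window.

Section II turns the cluster sizes into occupation numbers of an ideal Bose gas.
Section III deduces Theorems 1 and 2 from the analytic results of the Appendices.
Appendix A treats the relevant Fredholm determinant near its branch cut,
Appendix B proves Theorems 3 and 4, and Appendix C identifies the levels of the
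gas in the critical window. The letters $C$ and $c_0$ denote positive constants
that may change from line to line.

\section{Mapping to an ideal Bose gas}

Let $a_1>a_2>\dots$ be the Airy point process, that is, the determinantal process
with kernel $K$. Its law and expectation are denoted by $\PP$ and $\E$.
Put $b_k=\tau a_k$. Borodin and Gorin showed (\cite{BG}, proof of Theorem 2.2)
that $W({\bf n})$ is the expectation of the monomial symmetric function with
exponents ${\bf n}$ in the variables $e^{b_1},e^{b_2},\dots$. In particular,
\begin{equation}
\label{h}
A_N=\E h_N,\qquad
h_N=\sum_{\nu_1+\nu_2+\dots=N}\exp\Bigl(\sum_k\nu_kb_k\Bigr),
\end{equation}
where the $\nu_k$ are nonnegative integers. This is the canonical partition
function of $N$ noninteracting bosons with one-particle energies $-b_k$.

We extend $\PP_N$ to the joint law of the levels $a$ and the occupation numbers
$\nu$ given by
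\begin{equation}
\label{joint}
A_N^{-1}\exp\Bigl(\sum_k\nu_kb_k\Bigr)\,
{\bf 1}\Bigl\{\sum_k\nu_k=N\Bigr\}\,\PP(da).
\end{equation}
By the termwise identity just quoted, {\it the nonzero occupation numbers,
in decreasing order, are distributed as the cluster sizes}.

Far from the edge, the mean density of the energies $\varepsilon=-b_k$ is
$2V\sqrt{\varepsilon/\pi}$, as for a three-dimensional gas.
This explains the value $\rho_c=\zeta(3/2)$ as a threshold of Bose--Einstein
condensation. However, under $\PP_N$ the levels are reweighted by $h_N$, so they
respond to the particles. Controlling this response is the main task.

We record three elementary tools. The first is the usual shift
$\nu_k\to\nu_k+m_k$ of the ideal gas. If $m=\sum_km_k\le N$ and $F\ge0$ depends
only on the levels, then
\begin{equation}
\label{shift}
\E_N\bigl[F;\ \nu_k\ge m_k\ \text{for all }k\bigr]
=\frac{A_{N-m}}{A_N}\;\E_{N-m}\Bigl[F\,e^{\sum_km_kb_k}\Bigr].
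\end{equation}
Second, comparison of the coefficients of monomials gives
\begin{equation}
\label{coeff}
e^{mb_1}h_N\le h_{N+m},\qquad h_N^2\le4^Nh_{2N},\qquad
p_m^8\le8!\,h_{8m},\qquad\text{where } p_m=\sum_ke^{mb_k}.
\end{equation}
Third, every factor of the last product in Eq.~(\ref{W}) is at most one, as was
used in \cite{CG}. A single cluster has weight $W(m)=Vm^{-3/2}e^{tm^3/24}$.
Dropping all the factors, or only those attached to one cluster, we get
\begin{equation}
\label{drop}
A_N\le e^{tN^3/24}\,[z^N]\,e^{V\Li_{3/2}(z)},\qquad
\E_Ns_m\le W(m)\,\frac{A_{N-m}}{A_N},
\end{equation}
where $[z^N]$ extracts a Taylor coefficient.

Suppose that $V\ge1$ and that $N/V$ is bounded; $N=0$ is allowed.
Then Eq.~(\ref{drop}), and Eq.~(\ref{coeff}) with $m=\lceil V\rceil$, give
\begin{equation}
\label{crude}
A_N\le e^{CV},\qquad \E[h_N;\ b_1>\Lambda]\le e^{-(\Lambda-C)V},
\end{equation}
with $C$ independent of $\Lambda>0$.

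\section{Statistics of the clusters}

In this section Theorem 4 is taken from Appendix B.
Define $\Psi$ by $\Psi(\varrho(v))=\Phi(v)$ and $\Psi(0)=0$.
From Eq.~(\ref{rhoPhi}),
\begin{equation}
\label{reflect}
\Psi'(\varrho(v))=v^2,\qquad
\varrho(v)-\varrho(-v)=4\sqrt\pi\,v,\qquad
\Phi(v)-\Phi(-v)=\tfrac43\sqrt\pi\,v^3 .
\end{equation}

\step{1. Small clusters}

Let $\rho\to\rho_*\in(0,\infty)$. By Theorem 4,
\begin{equation}
\label{ratio}
A_{N-m}/A_N\sim e^{-mw^2}\qquad\text{uniformly for } m=O(\ln N).
\end{equation}
Fix $m$ and $\varepsilon>0$, and let $\mathcal B$ be the event
$|p_m/V-m^{-3/2}|>\varepsilon$. Let $\chi$ be a smooth function with values in
$[0,1]$, equal to $1$ for $b\le\Lambda$ and to $0$ for $b\ge\Lambda+1$.
Lemma 1 of Appendix A shows that
\[
\E\exp\Bigl[\kappa\Bigl(\sum_k\chi(b_k)e^{mb_k}-Vm^{-3/2}\Bigr)\Bigr]
\]
stays bounded for every real $\kappa$. Taking $|\kappa|$ and $\Lambda$ large and
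using Eq.~(\ref{crude}) with $N=0$, we find
$V^{-1}\ln\PP(\mathcal B)\to-\infty$.
The reweighting of the levels cannot compensate for this. Indeed, by H\"older's
inequality and Eqs.~(\ref{coeff}) and (\ref{crude}),
\[
\E_N[1+p_m^2;\mathcal B]\le
A_N^{-1}\,\|h_N\|_2\,\|1+p_m^2\|_4\,\PP(\mathcal B)^{1/4}
\le e^{CV}\PP(\mathcal B)^{1/4}\to0 .
\]
Hence $p_m/V\to m^{-3/2}$ in $L^2(\PP_N)$. By Eq.~(\ref{shift}),
\[
\E_NM_m=\frac{A_{N-m}}{A_N}\,\E_{N-m}\,p_m,\qquad
\E_NM_m(M_m-1)\le\frac{A_{N-2m}}{A_N}\,\E_{N-2m}\,p_m^2 .
\]
Together with Eq.~(\ref{ratio}) and Chebyshev's inequality, this proves the first
limit in Eq.~(\ref{LLN}).

The clusters of size at most $m_0$ contain $\sum_{m\le m_0}M_m-m_0M_{m_0+1}$
particles. Letting first $N\to\infty$ and then $m_0\to\infty$, we obtain
\begin{equation}
\label{smallmass}
\frac1V\sum_{\alpha:\,n_\alpha\le m_0}n_\alpha\to
\ell_{3/2}(w_*^2)=\rho_*-4\sqrt\pi\,(w_*)_+
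\end{equation}
in probability. In particular $n_1/V\to0$ when $\rho_*\le\rho_c$.

\step{2. The giant cluster}

Now let $w_*\ne0$. Equation (\ref{drop}), Theorem 4 and the bound (\ref{allj})
of Appendix B give, for all $m\le N$,
\begin{equation}
\label{J}
\E_Ns_m\le CV^{3/2}e^{VJ(m/V)},\qquad
J(x)=\frac{x^3}{48\pi}+\Psi(\rho-x)-\Psi(\rho).
\end{equation}
Here $J(0)=0$ and $J'(0)=-w^2<0$. Write $\rho-x=\varrho(v)$, so that $v$
decreases from $w$ to $-\infty$ as $x$ increases from $0$ to $\rho$.
Then $J'(x)=x^2/16\pi-v^2$ has the sign of
\[
x-4\sqrt\pi|v|=
\begin{cases}
\varrho(w)-\varrho(v)-4\sqrt\pi v,& v\ge0,\\
\varrho(w)-\varrho(|v|),& v\le0 .
\end{cases}
\]

If $w<0$, this is always negative. Thus $J(x)\le-c_0x$ on $[0,\rho]$, and
summation of Eq.~(\ref{J}) over $m>C\ln N$ shows that $n_1\le C\ln N$ with
probability tending to one.

If $w>0$, the first line is monotone in $v$ and changes sign once, and the second
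changes sign at $v=-w$. So $J$ first decreases, then increases up to
$x=4\sqrt\pi w$, and then decreases. By Eq.~(\ref{reflect}),
$J(4\sqrt\pi w)=0$. Therefore $J(x)\le-c_0x$ outside any fixed neighborhood of
$4\sqrt\pi w_*$. With probability tending to one, every cluster then has size
either at most $C\ln N$ or $(4\sqrt\pi w_*+o(1))V$.

It remains to count the clusters of the second kind.
By Eqs.~(\ref{drop}) and (\ref{ratio}), the expected number of particles in
clusters of size between $m_0$ and $C\ln N$ is
$O\bigl(V\sum_{m>m_0}e^{-mw^2}\bigr)$. In view of Eq.~(\ref{smallmass}), the
clusters of the second kind contain $(4\sqrt\pi w_*+o(1))V$ particles in total.
So there is exactly one of them, and Theorem 1 is proved.

\step{3. The critical window}

Let $\tau(N-\rho_cV)\to\theta$. Equation (\ref{critical}) of Appendix B gives
\begin{equation}
\label{critratio}
A_{N-m}/A_N\to e^{[(\theta-x)^3-\theta^3]/3}
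\qquad\text{whenever } \tau m\to x\in\R .
\end{equation}
Lemma 3 of Appendix C shows that under $\PP_N$ the point process $\{a_k\}$
converges in law, in the vague topology, to $\{\xi_k^\theta\}$.
Moreover $\E_Ne^{mb_1}\le A_{N+m}/A_N$ by Eq.~(\ref{coeff}), so all positive
exponential moments of $a_1$ stay bounded. Hence no level escapes to $+\infty$,
and $(a_1,\dots,a_l)$ converges in law together with its positive exponential
moments. Now apply Eq.~(\ref{shift}) with $m_k=\lceil x_k/\tau\rceil$:
\begin{equation}
\label{nulimit}
\PP_N(\tau\nu_k\ge x_k,\ k\le l)\to
e^{[(\theta-x)^3-\theta^3]/3}\;
\E\exp\Bigl(\sum_{k\le l}x_k\,\xi_k^{\theta-x}\Bigr).
\end{equation}
The same limit holds if the $x_k$ vary with $N$ and converge, so the right side
is continuous in them.

The matrix (\ref{spike}) satisfies a continuous version of Eq.~(\ref{shift}).
Its density with respect to the GUE is
$\exp(\omega\sum_ko_kE_k-\omega^2/2)$. Under the GUE the vector $(o_k)$ is
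uniform on the simplex and independent of the eigenvalues.
Put $y_k=\omega o_k$. The joint law of $(E,y)$ is then the GUE eigenvalue law,
times Lebesgue measure on $\{y\ge0,\ \sum y_k=\omega\}$, times the weight
\[
\frac{(n-1)!}{\mathcal A(\omega)}\exp\Bigl(\sum_ky_k(E_k-2\sqrt n)\Bigr),
\qquad \mathcal A(\omega)=\omega^{n-1}e^{\omega^2/2-2\sqrt n\,\omega}.
\]
This is the familiar annealed measure of a spherical spin glass \cite{KTJ}.
The shift $y_k\to y_k+n^{1/6}x_k$ replaces $\theta$ by $\theta-x$ and gives
Eq.~(\ref{shift}) with $\mathcal A$ in place of $A$. Taylor expansion shows that
$\mathcal A(\sqrt n+\theta n^{1/6})/\mathcal A(\sqrt n)\to e^{\theta^3/3}$.
Since a probability is at most one, the shift identity also bounds the positive
exponential moments of $n^{1/6}(E_1-2\sqrt n)$.

It follows that $\PP(n^{-1/6}y_k\ge x_k,\ k\le l)$ also tends to the right side
of Eq.~(\ref{nulimit}). The variables $n^{-1/6}y_k\sim n^{1/3}o_k$ are tight by
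\cite{BW}. Thus the overlaps converge jointly, their limit obeys
Eq.~(\ref{survival}), and $(\tau\nu_k)_{k\le l}$ has the same limit.

By Eq.~(\ref{survival}), the left side of Eq.~(\ref{intensity}) equals
$e^{[(\theta-x)^3-\theta^3]/3}\int e^{xa}K_{\theta-x}(a,a)\,da$.
For $\theta'<0$ one has
$g_{\theta'}(a)=\int_0^\infty e^{\theta'y}\Ai(a-y)\,dy$. We also use the
standard integral (see \cite{BG})
\[
\int e^{xa}\Ai(a+y)\Ai(a+y')\,da=\frac{1}{2\sqrt{\pi x}}
\exp\Bigl(\frac{x^3}{12}-\frac{x(y+y')}2-\frac{(y-y')^2}{4x}\Bigr).
\]
For $\theta<x$ the result is
\[
\frac{e^{-x(x/2-\theta)^2}}{2\sqrt{\pi x}}
\Bigl[\frac1x+\int_0^\infty e^{(\theta-x/2)y-y^2/4x}\,dy\Bigr],
\]
which is the right side of Eq.~(\ref{intensity}). Both sides are analytic in
$\theta$, so the formula holds for all $\theta$. In particular $X_k^\theta\to0$
almost surely, and the decreasing rearrangement exists.

Finally, deep levels carry no large cluster. Fix $x>0$ and put
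$m=\lceil x/\tau\rceil$ and $F=\sum_{a_k<0}e^{xa_k/2}$.
By Eq.~(\ref{shift}), for $L>0$,
\[
\PP_N(\tau\nu_k\ge x\text{ for some $k$ with }a_k<-L)
\le\frac{A_{N-m}}{A_N}\,e^{-xL/2}\,\E_{N-m}F\le Ce^{-xL/2},
\]
because $\E_{N-m}e^F$ is bounded by Lemma 3. For fixed $L$,
$\limsup_N\PP_N(a_{l+1}\ge-L)\to0$ as $l\to\infty$. Hence
$\sup_{k>l}\tau\nu_k\to0$ in probability as $N\to\infty$ and then $l\to\infty$.
The rearranged sequences therefore converge, which proves Theorem 2.

\section{Conclusions}

For a large number of replicas, the Bethe ansatz sum changes character twice as
the polymer grows. At $t\approx\zeta(3/2)^2/2\pi N^2$ a giant cluster is born out
of clusters of size $N^{2/3}$, in a window of relative width $N^{-1/3}$.
At $t\approx8N^{-2}\ln N$ it absorbs the last unbound replicas. The same sequence
of events, with the same critical exponents, occurs in the Erd\H os--R\'enyi
random graph \cite{ER,Aldous}. Here the critical law is that of the spiked GUE.
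The first transition leaves no singularity in the asymptotics of the moments,
since every function in Eq.~(\ref{main}) is analytic at $w=0$.

We have treated integer $N$ and fixed ends only. Other boundary conditions lead
to other weights, and our results make no claim about them.

\appendix

\section{Fredholm determinant with a Bose factor}

\step{1. Smooth symbols}

The Airy kernel $K$ is an orthogonal projection in $L^2(\R,da)$. We write
$\langle f,g\rangle=\int fg\,da$, without complex conjugation, and
$(f\otimes g)u=f\langle g,u\rangle$. For a bounded function $f$ of $b=\tau a$,
let $T(f)=KfK$, acting on the range of $K$. If $f-1$ is integrable against
$K(a,a)\,da$, then $T(f)-1$ is trace class and $\E\prod_kf(b_k)=\det T(f)$.

For $\pm\im s>0$ put $Y(s)=\Bi(s)\mp i\Ai(s)$. As $|s|\to\infty$, with relative
errors $O(|s|^{-3/2})$,
\begin{equation}
\label{airyas}
Y(s)\sim\frac{e^{\frac23s^{3/2}}}{\sqrt\pi\,s^{1/4}},\qquad
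\frac{Y'}{Y}\sim\sqrt s,\qquad
\Ai(s)\sim\frac{e^{-\frac23s^{3/2}}}{2\sqrt\pi\,s^{1/4}},\qquad
\frac{\Ai'}{\Ai}\sim-\sqrt s .
\end{equation}
The first two relations hold in each closed half plane, and the last two in
sectors that avoid the negative axis.
The Airy transform $u\mapsto\int\Ai(a+y)u(y)\,dy$ is unitary. It identifies $K$
with ${\bf 1}_{y>0}$ and $a$ with $\partial_y^2-y$. Hence $(s-a)^{-1}$ has the
kernel
\begin{equation}
\label{green}
\pi\Ai\bigl(s+\max(y,y')\bigr)\,Y\bigl(s+\min(y,y')\bigr).
\end{equation}

To take limits we replace $y$ by $\sqrt\tau\,y$, unitarily, and call the result
the $y$-representation. There $K={\bf 1}_{y>0}$ and
$b=\partial_y^2-\tau^{3/2}y$. As $\tau\to0$ this operator tends to
$\partial_y^2$ on the common core $C_c^\infty$. So bounded continuous functions
of $b$ converge strongly. Also, for fixed nonreal $z$,
\begin{equation}
\label{L2}
\frac{\Ai(z/\tau+\sqrt\tau y)}{\Ai(z/\tau)}\to e^{-\sqrt z\,y}
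\ \text{ in }L^2(\R_+),\qquad
\frac{Y(z/\tau+\sqrt\tau y)}{Y(z/\tau)}\to e^{\sqrt z\,y}
\ \text{ in }L^2(\R_-).
\end{equation}
Indeed, pointwise convergence follows from Eq.~(\ref{airyas}). The norms converge
too, since by Green's identity each of these functions $u$ has
$\|u\|^2=|\im u'(0)/\im z|$. The first limit also holds for $z>0$, by dominated
convergence, as $\Ai$ is log-concave on $\R_+$. By Eqs.~(\ref{green}) and
(\ref{L2}), the rank two commutators $[K,(\pm i-b)^{-1}]$ converge in trace norm
in the $y$-representation.

We need symbols that decay only like $1/b$. Suppose that $f$ is bounded and that
$f-c_f/(i-b)$ is integrable against $K(a,a)\,da$ for some constant $c_f$.
Then $T(f)$ is Hilbert--Schmidt, and we define
\begin{equation}
\label{Det}
\M(f)=\lim_{L\to\infty}\Bigl[\int_{-L}^\infty f(\tau a)K(a,a)\,da
-\frac{2c_f\sqrt L}{\pi\tau}\Bigr],\qquad
\Det T(1+f)={\det}_2\,T(1+f)\;e^{\M(f)},
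\end{equation}
where $\det_2$ is the regularized determinant \cite{Simon}.
The functional $\M$ is linear and equals $\Tr T(f)$ when $c_f=0$.
The multiplication rule for $\det_2$ gives, for $\psi_j=1+f_j$,
\begin{equation}
\label{rules}
\begin{aligned}
\Det T(\psi_1)\,\Det T(\psi_2)&=\det\bigl[T(\psi_1)T(\psi_2)\bigr]
&&\text{if } c_{f_1}=-c_{f_2},\\
\Det T(\psi_1)/\Det T(\psi_2)&=\det\bigl[T(\psi_2)^{-1}T(\psi_1)\bigr]
&&\text{if } c_{f_1}=c_{f_2}\text{ and $T(\psi_2)$ is invertible.}
\end{aligned}
\end{equation}
The identity $\int_a^\infty K(a',a')\,da'=\frac13(2a^2\Ai^2-2a\Ai'^2-\Ai\Ai')$
and the Airy asymptotics show that
$\mathcal N(a)=\frac2{3\pi}(-a)_+^{3/2}-\int_a^\infty K(a',a')\,da'$ is bounded
and vanishes at $\pm\infty$. For smooth $f$ with $f'=O(b^{-2})$, integration by
parts gives
\begin{equation}
\label{M0}
\M(f)=\tau^{-3/2}\M_0(f)-\int f'(b)\,\mathcal N(b/\tau)\,db,\qquad
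\M_0(f)=\frac1\pi\int_0^\infty\Bigl(f(-x)-\frac{c_f}x\Bigr)\sqrt x\,dx .
\end{equation}

The following lemma adapts the argument of Basor and Widom \cite{BaWi} to these
symbols. We regard $\R\cup\{\infty\}$ as a circle, through $U=(b-i)/(b+i)$.

\claim{Lemma 1}{Let $f$ range over a bounded subset of $C^4$ of this circle, with
$f(\infty)=0$ and $|\im f|\le1$. Let $\psi$ be uniformly bounded and equal to
$e^f$ for $b\le1$. As $\tau\to0$, the following hold uniformly.
The inverse $T(\psi)^{-1}$ exists and is bounded. In the $y$-representation it
converges strongly to a limit that depends only on $f$. Moreover
\begin{equation}
\label{szego}
\Det T(\psi)=\exp\bigl[\tau^{-3/2}\M_0(f)+\sigma(f)+o(1)\bigr],
\end{equation}
with $\sigma(f)$ bounded. If $f$ depends analytically on a parameter, so do
$\sigma(f)$ and the limit of $T(\psi)^{-1}$.}

{\it Proof.} The trace norm of $T(\psi)-T(e^f)$ is at most
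$C\int_{1/\tau}^\infty K(a,a)\,da\to0$, so we may take $\psi=e^f$.
For $0\le\kappa\le1$ we have $\re T(e^{\kappa f})\ge c_0$. The inverses of these
operators are therefore bounded, and they converge strongly because the operators
do. Differentiating Eq.~(\ref{Det}) and using
$T(fe^{\kappa f})=T(e^{\kappa f})T(f)+Ke^{\kappa f}(1-K)fK$, we find
\[
\frac{d}{d\kappa}\ln\Det T(e^{\kappa f})
=\M(f)+\Tr\bigl[T(e^{\kappa f})^{-1}Ke^{\kappa f}(1-K)fK\bigr].
\]
Write $f=\sum_nf_nU^n$, with $|f_n|\le C(1+|n|)^{-4}$. The commutator $[K,U^n]$
is a sum of $|n|$ terms of the form $U^j[K,U^{\pm1}]U^{j'}$. So it converges in
trace norm, and its trace norm is at most $C|n|$. Hence $(1-K)fK$ converges in
trace norm, and the trace above converges. The integral of its limit over
$\kappa$ is $\sigma(f)$. The last integral in the first formula of
Eq.~(\ref{M0}) is $o(1)$ by dominated convergence.
All the convergent quantities are equicontinuous in $f$ for the $C^3$ norm, in
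which our set is precompact. This gives uniformity. Analyticity passes to uniform
limits. $\square$

\medskip

For a Schwartz function $f$, Theorem 3.8 of \cite{BaWi} identifies the constant:
\begin{equation}
\label{BWconst}
\sigma(f)=\frac12\int_0^\infty x
\Bigl[\frac1{2\pi}\int e^{ixp}f(-p^2)\,dp\Bigr]^2dx .
\end{equation}

\step{2. Extraction of the pole}

Fix $\Lambda\ge3$ and a cutoff $\chi$ as in Section III. The grand canonical
partition function with this cutoff is
\begin{equation}
\label{Q}
Q(\mu)=\E\prod_k\phi_\mu(b_k)=\det T(\phi_\mu),\qquad
\phi_\mu(b)=\frac{\chi(b)}{1-e^{b-\mu}} .
\end{equation}
It is $2\pi i$-periodic, and analytic off the cut $(-\infty,\Lambda+1]$ and its
translates. Let $\chi_1$ be another cutoff, equal to $1$ for $b\le1$ and to $0$
for $b\ge3/2$. Apply Lemma 1 and Eq.~(\ref{BWconst}) to
$f=-\chi_1\ln(1-e^{b-\mu})$ and expand the logarithm. Uniformly for
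$\re\mu\ge2$ at a positive distance from the cuts, we get
\begin{equation}
\label{Qfar}
Q(\mu)=\exp\bigl[V\ell_{5/2}(\mu)+\sigma_0(\mu)+o(1)\bigr],\qquad
\sigma_0(\mu)=\frac1{4\pi}\sum_{m,n\ge1}\frac{e^{-(m+n)\mu}}{\sqrt{mn}\,(m+n)} .
\end{equation}
Since $\sigma_0'=-\ell_{1/2}^2/4\pi$, Eq.~(\ref{B}) says that
$B(v)=|v|^{1/2}e^{\sigma_0(v^2)}$ for $v<0$.
In the same way, the choice $f=-2\chi_1\ln|1-e^{b-\mu}|$ gives, for any fixed
$\delta>0$,
\begin{equation}
\label{Qside}
\Bigl(\E\prod_k|\phi_\mu(b_k)|^2\Bigr)^{1/2}\le Ce^{V\re\ell_{5/2}(\mu)},
\qquad 0\le\re\mu\le\Lambda+2,\quad\delta\le|\im\mu|\le\pi .
\end{equation}
Near the cut the symbol has a pole, and we need the next lemma.
Let $\Omega=\{-1\le\re\mu\le\Lambda+2,\ |\im\mu|\le\delta\}$ with $\delta$ small,
and write $s=\mu/\tau$ from now on.

\claim{Lemma 2}{For small $\tau$ and nonreal $\mu\in\Omega$,
\begin{equation}
\label{uniform}
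Q(\mu)=\sqrt\pi\,\tau^{-1/4}e^{VG(\mu)}
\bigl[{\sf a}_\tau(\mu)Y(s)+{\sf b}_\tau(\mu)\sqrt\tau\,Y'(s)\bigr].
\end{equation}
The coefficients are uniformly bounded and continuous on all of $\Omega$,
including the real axis. For $\re\mu<\Lambda$ they converge locally uniformly, as
$\tau\to0$, to analytic functions ${\sf a},{\sf b}$, and
\begin{equation}
\label{abB}
{\sf a}(v^2)-v\,{\sf b}(v^2)=B(v),\qquad -\sqrt\Lambda<v<\sqrt\Lambda .
\end{equation}}

{\it Proof.} Put $R=\Lambda+3$ and $S=R/\tau$, and factor $\phi_\mu=r\psi$ with
\[
r=\frac{R-b}{\mu-b}=\frac{S-a}{s-a},\qquad
\psi=\frac{\chi(b)}{R-b}\cdot\frac{\mu-b}{1-e^{b-\mu}} .
\]

{\it The factor $\psi$.} It is smooth, also for real $\mu$. By a fixed partition
of unity, choose $f_\mu$ equal to $\ln\psi$ for $b\le1$, to $0$ for
$2\le b\le2R$, and to $-\ln r$ for large positive $b$. This function is smooth at
infinity and analytic in $\mu$, and $|\im f_\mu|\le C\delta\le1$.
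So Lemma 1 applies. Using $\M_0\bigl((z-b)^{-1}\bigr)=-\sqrt z$ and integrating
in $z$ from $R$ to $\mu$, we find
\begin{equation}
\label{Detpsi}
\Det T(\psi)=\exp\bigl[VG(\mu)+\tfrac23S^{3/2}+\sigma(f_\mu)+o(1)\bigr].
\end{equation}

{\it The factor $r$.} The Airy transforms of $\Ai(z+y){\bf 1}_{y>0}$ and
$Y(s+y){\bf 1}_{y<0}$ are
\[
k_z(a)=\frac{\Ai(z)\Ai'(a)-\Ai'(z)\Ai(a)}{z-a},\qquad
\tilde k_s(a)=\frac{Y'(s)\Ai(a)-Y(s)\Ai'(a)}{s-a}.
\]
Thus $Kk_z=k_z$ and $K\tilde k_s=0$. The function $rk_S$ is a linear combination
of $k_s$ and $\tilde k_s$. Solving for the coefficients with the Wronskian
$\Ai Y'-\Ai'Y=1/\pi$, we get
\begin{equation}
\label{d}
T(r)k_S=d\,k_s,\qquad d=\pi\bigl[\Ai(S)Y'(s)-\Ai'(S)Y(s)\bigr].
\end{equation}
Here $d\ne0$, since $Y'(s)/Y(s)$ is not real.

We claim that $\Det T(r)=d$. (This is a form of the soft edge average of a ratio
of characteristic polynomials; compare \cite{AF}.) By Eq.~(\ref{green}),
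\[
T\bigl((s-a)^{-1}\bigr)=\mathcal G+\pi\frac{Y(s)}{\Ai(s)}\,k_s\otimes k_s,
\]
where $\mathcal G$ is the resolvent at $s$ of $\partial_y^2-y$ on $\R_+$ with the
Dirichlet condition. The eigenvalues of this differential operator are the zeros
of $\Ai$. Hadamard's factorization and a direct substitution give
\[
{\det}_2[1+(S-s)\mathcal G]=\frac{\Ai(S)}{\Ai(s)}\,e^{-(S-s)\Ai'(s)/\Ai(s)},
\qquad [1+(S-s)\mathcal G]\,k_S=\frac{\Ai(S)}{\Ai(s)}\,k_s .
\]
The rank one term therefore multiplies $\det_2$ by
\[
\Bigl[1+\pi(S-s)\frac{Y(s)}{\Ai(S)}K(S,s)\Bigr]
\exp\Bigl[-\pi(S-s)\frac{Y(s)}{\Ai(s)}K(s,s)\Bigr].
\]
With the Wronskian this yields $\det_2T(r)=d\,e^{-(S-s)\mathfrak m(s)}$, where
$\mathfrak m=\pi(\Ai'Y'-s\Ai Y)$.
It remains to see that $\M\bigl((s-a)^{-1}\bigr)=\mathfrak m(s)$.
By Eq.~(\ref{green}), the derivative of the left side is
$\int_0^\infty\pi(\Ai Y)'(s+y)\,dy=-\pi\Ai(s)Y(s)=\mathfrak m'(s)$.
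Both sides are $-\sqrt s+o(1)$ as $s\to\pm i\infty$, by Eqs.~(\ref{M0}) and
(\ref{airyas}). The claim follows.

{\it The product.} Equation (\ref{green}) gives
$Kr(1-K)=\pi(S-s)\,k_s\otimes\tilde k_s$. Hence, by Eq.~(\ref{d}),
\[
T(r\psi)=T(r)\Bigl[T(\psi)+\frac{\pi(S-s)}{d}\,k_S\otimes K\psi\tilde k_s\Bigr].
\]
Put $\gamma=-\sqrt\tau\,\Ai'(S)/\Ai(S)$, which tends to $\sqrt R$, and
\[
e_R=\frac{\tau^{-1/4}k_S}{\Ai(S)}
=\tau^{1/4}\,\frac{\gamma\Ai(a)+\sqrt\tau\Ai'(a)}{R-b},\qquad
u=T(\psi)^{-1}e_R .
\]
Taking determinants with the help of Eq.~(\ref{rules}), we obtain the exact
formula
\begin{equation}
\label{exact}
Q(\mu)=\frac{\pi\Ai(S)}{\sqrt\tau}\,\Det T(\psi)\,
\Bigl[\gamma Y(s)+\sqrt\tau\,Y'(s)
+(R-\mu)\,\tau^{-1/4}\langle\tilde k_s,\psi u\rangle\Bigr].
\end{equation}

Since $K\tilde k_s=0$, we may subtract a constant from $\psi$ in the last
pairing, and this removes the pole. Namely, put
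\[
v_0=\frac{\tau^{1/4}\Ai(a)}{i-b},\qquad
v_1=-\frac{\tau^{3/4}\Ai'(a)}{i-b},\qquad
\eta_\mu(b)=\frac{i-b}{\mu-b}\Bigl[\psi(b)-\frac{\chi(\re\mu)}{R-\mu}\Bigr].
\]
For every $g$ in the range of $K$,
\begin{equation}
\label{subtract}
\tau^{-1/4}\langle\tilde k_s,\psi g\rangle
=Y(s)\langle v_1,\eta_\mu g\rangle+\sqrt\tau\,Y'(s)\langle v_0,\eta_\mu g\rangle .
\end{equation}
So the bracket in Eq.~(\ref{exact}) is ${\sf p}Y(s)+{\sf q}\sqrt\tau Y'(s)$, with
\[
{\sf p}=\gamma+(R-\mu)\langle v_1,\eta_\mu u\rangle,\qquad
{\sf q}=1+(R-\mu)\langle v_0,\eta_\mu u\rangle .
\]
The function $\eta_\mu$ is bounded uniformly for $\mu\in\Omega$. Under a limit in
$\mu$ it converges for all $b$ except at most one. For $\re\mu<\Lambda$ it is
analytic in $\mu$ in the supremum norm.
In the $y$-representation, $v_0$ and $-v_1$ are the kernel of $(i-b)^{-1}$ and its
$y'$-derivative at $y'=0$. By Eq.~(\ref{L2}), the vectors $v_0$, $v_1$ and $e_R$
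converge in $L^2$ there, and by Lemma 1 so does $u$.
Together with Eqs.~(\ref{airyas}) and (\ref{Detpsi}), this proves
Eq.~(\ref{uniform}) with
\[
({\sf a}_\tau,{\sf b}_\tau)
=\bigl(\tfrac12R^{-1/4}e^{\sigma(f_\mu)}+o(1)\bigr)\,({\sf p},{\sf q}),
\]
and it gives the stated boundedness, continuity and convergence.

Finally, compare Eqs.~(\ref{uniform}) and (\ref{Qfar}) at fixed nonreal $\mu$
with $2<\re\mu<\Lambda$. This gives
${\sf a}+\sqrt\mu\,{\sf b}=\mu^{1/4}e^{\sigma_0}$, which extends by analyticity
to $0<\re\mu<\Lambda$. It is Eq.~(\ref{abB}) for $v<0$, and both sides of
Eq.~(\ref{abB}) are analytic in $v$. $\square$

\section{Replica partition function}

It suffices to prove Theorems 3 and 4 along sequences $N\to\infty$, $t=t_N$, for
which $V$, $w$, $w/\sqrt\tau$ and $\lambda$ have limits, finite or infinite.
In parts 1 and 2 the density $\rho$ is bounded, so that $V\to\infty$.
Note that $V|w|^3$ is a constant multiple of $|w/\sqrt\tau|^3$.

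\step{1. Contour representation}

Since $\Phi>0$, the right side of Eq.~(\ref{main}) is at least $c_0V^{-1/2}$.
By Eq.~(\ref{crude}) we may therefore replace $A_N$, for a large fixed
$\Lambda$, by
\begin{equation}
\label{cauchy}
\tilde A_N=\E\Bigl[h_N\prod_k\chi(b_k)\Bigr]
=\frac1{2\pi i}\int_{\Lambda+2-i\pi}^{\Lambda+2+i\pi}e^{N\mu}Q(\mu)\,d\mu .
\end{equation}
If $w$ is bounded, we also take $\Lambda>w^2+1$. Move the contour to
$\re\mu=c\in[0,\Lambda]$. The horizontal pieces cancel by periodicity, and
$Y(s-i0)-Y(s+i0)=2i\Ai(s)$. Lemma 2 gives
\begin{equation}
\label{contour}
\tilde A_N=\int_{-\pi}^{\pi}\frac{dy}{2\pi}\,e^{N(c+iy)}Q(c+iy)
+\frac{\tau^{-1/4}}{\sqrt\pi}\int_c^{\Lambda+2}e^{N\mu+VG(\mu)}
\bigl[{\sf a}_\tau\Ai(s)+{\sf b}_\tau\sqrt\tau\Ai'(s)\bigr]d\mu .
\end{equation}
We call the two terms the vertical integral and the cut integral.
Keeping only the terms with $n\le\max\{1,(c+|y|)^{-1}\}$ in the sum below,
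we get
\[
\ell_{5/2}(c)-\re\ell_{5/2}(c+iy)
=\sum_n\frac{e^{-nc}(1-\cos ny)}{n^{5/2}}\ge\frac{c_0y^2}{\sqrt{c+|y|}} .
\]
By Eqs.~(\ref{airyas}), (\ref{Qside}) and (\ref{uniform}), the two integrands,
prefactors included, are therefore bounded by
\begin{equation}
\label{bounds}
\frac{C}{(\tau+c+|y|)^{1/4}}
\exp\Bigl[Nc+V\ell_{5/2}(c)-\frac{c_0Vy^2}{\sqrt{c+|y|}}\Bigr]
\qquad\text{and}\qquad
\frac{C\,e^{V\Sigma(\mu)}}{(\tau+\mu)^{1/4}},
\end{equation}
where
\begin{equation}
\label{Sigma}
\Sigma(\mu)=\rho\mu+\ell_{5/2}(\mu)-\tfrac83\sqrt\pi\,\mu^{3/2},\qquad
\Sigma'(\mu)=\rho-\varrho(\sqrt\mu).
\end{equation}

\step{2. Bounded density}

{\it (a) $w\to-\infty$.} Move the contour in Eq.~(\ref{cauchy}) to the right, to
$\re\mu=w^2$. There $Q\sim e^{V\ell_{5/2}}$ uniformly, by Eq.~(\ref{Qfar}).
The point $\mu=w^2$ is a saddle point with second derivative
$V\ell_{1/2}(w^2)\sim N$. The third derivative is $O(N)$, and the modulus of the
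integrand decays at least like $e^{-c_0Ny^2}$. Hence
\begin{equation}
\label{dilute}
A_N\sim(2\pi N)^{-1/2}e^{V\Phi(w)} .
\end{equation}
This is Eq.~(\ref{main}), because $\varrho'(w)=2|w|\ell_{1/2}(w^2)$ for $w<0$.

\medskip

{\it (b) $w$ bounded and $w/\sqrt\tau\to-\infty$.} Take $c=w^2$ and
$y=x\sqrt{|w|/V}$. For fixed $x$ we have $y/c\to0$ and $|s|\to\infty$.
So $Q\sim|w|^{-1/2}B(w)e^{V\ell_{5/2}}$ by Lemma 2. The cubic term of the
exponent is $O(V|y|^3|w|^{-3})\to0$. Equation (\ref{bounds}) supplies the
majorant $C\exp(-c_0x^2/\sqrt{1+|x|})$. The vertical integral is therefore
asymptotic to
\[
\frac{|w|^{-1/2}B(w)}{\sqrt{2\pi V\ell_{1/2}(w^2)}}\;e^{V\Phi(w)},
\]
which is Eq.~(\ref{main}). On the cut, $\Sigma(w^2)\le\Phi(w)$ and
$\Sigma'\le-4\sqrt\pi|w|$. So the cut integral is
$O(V^{-1}|w|^{-3/2}e^{V\Phi})=o(V^{-1/2}e^{V\Phi})$.

\medskip

{\it (c) $w$ bounded and $w/\sqrt\tau\to+\infty$.} Take $c=0$. The vertical
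integral is $O(V^{-1/2}e^{V\Phi(0)})$ by Eq.~(\ref{bounds}). This is negligible,
since $V[\Phi(w)-\Phi(0)]\ge c_0Vw^3\to\infty$.
In the cut integral put $\mu=v^2$ and $v=w+x/\sqrt{Vw}$.
From $\varrho'\ge2\sqrt\pi$ on $\R_+$ we get
$\Sigma(v^2)\le\Phi(w)-c_0w(v-w)^2$, which gives the majorant
$C(1+|x|)^{1/2}e^{-c_0x^2}$. For fixed $x$, Eq.~(\ref{abB}) shows that the
integrand with respect to $dv$ is asymptotic to
$\pi^{-1}w^{1/2}B(w)\exp[V\Phi(w)-\varrho'(w)x^2]$.
Integration gives Eq.~(\ref{main}).

\medskip

{\it (d) $w/\sqrt\tau\to\theta\in\R$.} This is equivalent to
$\tau(N-\rho_cV)\to\theta$. Take $c=\tau s_0$ with fixed $s_0\ge0$, and use $s$
as the variable. For fixed $s$,
$N\mu+VG(\mu)=V\zeta(5/2)+\theta s+o(1)$. After division by the constant factors,
Eq.~(\ref{bounds}) gives the majorant $Ce^{-c_0|s|^{3/2}}$ for both integrands.
For the cut integral this uses
$\Sigma'(\mu)\le\rho-\rho_c-2\sqrt{\pi\mu}$. Hence
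$\sqrt\pi\,\tau^{-3/4}e^{-V\zeta(5/2)}A_N\to B(0)\,\mathcal I_\theta[Y]$, where
\begin{equation}
\label{I}
\mathcal I_\theta[F]=\frac1{2i}\int_{s_0-i\infty}^{s_0+i\infty}e^{\theta s}F(s)\,ds
+\frac1{2i}\int_{s_0}^\infty e^{\theta s}\bigl[F(s-i0)-F(s+i0)\bigr]ds .
\end{equation}
The quantity $\mathcal I_\theta[Y]$ is entire in $\theta$ and independent of
$s_0\in\R$. For $\theta>0$, letting $s_0\to-\infty$ leaves
$\int_\R e^{\theta s}\Ai(s)\,ds=e^{\theta^3/3}$. So for all $\theta$,
\begin{equation}
\label{critical}
A_N\sim\pi^{-1/2}\tau^{3/4}B(0)\,e^{V\zeta(5/2)+\theta^3/3}.
\end{equation}
This is Eq.~(\ref{main}), as $\varrho'(0)=2\sqrt\pi$ and
$V\Phi(w)=V\zeta(5/2)+\theta^3/3+o(1)$.

\medskip

Theorem 4 is now proved for bounded $\rho$. It implies that, for large $V$ and
bounded $j/V$,
\begin{equation}
\label{allj}
A_j\le C(1+j)^{-1/2}e^{V\Psi(j/V)},\qquad j\ge0 .
\end{equation}
For large $j$ this follows from Eq.~(\ref{main}). For bounded $j\ge1$, write
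$j=V\varrho(v)$ with $v<0$. Then Eq.~(\ref{drop}), with the coefficient estimated
at $z=e^{-v^2}$, gives $A_j\le Ce^{jv^2}\le Ce^{V\Phi(v)}$.

\step{3. Large density and the ground state}

Let $\rho\to\infty$, and put $\Delta=N^2t/8=\rho^2/16\pi$, so that
$\lambda=Ve^{-\Delta}$. We first simplify Eq.~(\ref{main}). For $w>0$,
Eq.~(\ref{B}) gives
\[
\ln\frac{B(w)}{B(-w)}
=\frac2{\sqrt\pi}\int_0^w\Bigl[\ell_{1/2}(v^2)-\frac{\sqrt\pi}v\Bigr]dv
=-2\ln(2w)+o(1)\qquad(w\to\infty).
\]
The constant comes from
$\int_0^\infty v^\varepsilon\ell_{1/2}(v^2)\,dv
=\frac12\Gamma(\frac{1+\varepsilon}2)\zeta(1+\frac\varepsilon2)
=\sqrt\pi(\varepsilon^{-1}-\ln2)+O(\varepsilon)$.
Thus $B(w)\sim\frac14w^{-3/2}$, and Eq.~(\ref{main}) becomes
\begin{equation}
\label{goal}
A_N\sim VN^{-3/2}e^{V\Phi(w)} .
\end{equation}
By Eq.~(\ref{w}), $w^2-\Delta\to0$. The maximum of $\Sigma$ is
$\Sigma(w^2)=\Phi(w)$. The maximum of $\Sigma-\ell_{5/2}$ is attained at
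$\mu=\Delta$ and equals $tN^3/24V$. Therefore
\begin{equation}
\label{squeeze}
V\ell_{5/2}(\Delta)\le V\Phi(w)-tN^3/24\le V\ell_{5/2}(w^2),
\end{equation}
and both bounds are asymptotic to $\lambda$.

We now use Eq.~(\ref{W}) directly. Let $j=N-n_1$. If $j>V$, then
$\sum n_\alpha^3\le(1-1/\rho)N^3$. Dropping the last product in Eq.~(\ref{W}),
we see that the total weight of such partitions is at most
\[
e^{(1-1/\rho)tN^3/24}\bigl(e^{\rho_cV}-1\bigr)
\le W(N)\,\rho_cN^{3/2}
\exp\Bigl[\frac{\rho_cN}\rho-\frac{\rho N}{48\pi}\Bigr]=o\bigl(W(N)\bigr).
\]
If $j\le V$, the product of the factors attached to the largest cluster lies
between $1-4j/n_1$ and $1$. So, uniformly,
$W({\bf n})\sim W(n_1)W(n_2,n_3,\dots)$. It follows that
\begin{equation}
\label{Uj}
A_N\sim W(N)\sum_{0\le j\le V}U_j,\qquad
U_j=e^{t[(N-j)^3-N^3]/24}A_j\le e^{-\Delta j(1-j/N)}\,[z^j]\,e^{V\Li_{3/2}(z)},
\end{equation}
where $U_0=1$ and the inequality is Eq.~(\ref{drop}).

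If $V$ is bounded, then $\lambda\to0$ and
$\sum U_j\le\exp[V\ell_{3/2}(\Delta/2)]\to1$. This proves Theorem 3 and
Eq.~(\ref{goal}) in that case. Assume from now on that $V\to\infty$. Then
\[
\sum_{V/\rho^2<j\le V}U_j\le
\exp\Bigl[-\frac{\Delta V}{4\rho^2}+V\ell_{3/2}(\Delta/2)\Bigr]
=\exp\Bigl[-\frac V{64\pi}+o(V)\Bigr]\to0 .
\]
So only $j\le V/\rho^2$ matters, and in this range $\Delta j/N\to0$ uniformly.

Suppose that $\lambda\to\lambda_*<\infty$. By Eq.~(\ref{Uj}),
\[
\sum_{j\le V/\rho^2}U_j\le\exp\bigl[V\ell_{3/2}(\Delta-o(1))\bigr]\to e^{\lambda_*}.
\]
On the other hand, for fixed $j$ the weight of $j$ single particles is asymptotic
to $V^j/j!$, as one sees by rescaling $q_\alpha$ by $\sqrt t$ in Eq.~(\ref{W}).
Hence $W(N-j,1,\dots,1)/W(N)\to\lambda_*^j/j!$. These limits already add up to
$e^{\lambda_*}$. This proves the assertions of Theorem 3 for finite $\lambda_*$,
and Eq.~(\ref{goal}) follows from Eq.~(\ref{squeeze}).

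Suppose that $\lambda\to\infty$. Put
$\mathcal E(j)=t(N-j)^3/24+V\Psi(j/V)$. By Eq.~(\ref{reflect}), this function is
stationary at $j_0=V\varrho(-w)$, and $\mathcal E(j_0)=V\Phi(w)$.
Here $j_0\sim\lambda$, so $1\ll j_0\ll V/\rho^2$. With $j=V\varrho(v)$,
\[
\mathcal E''(j)=\frac{t(N-j)}4-\frac1{V\ell_{1/2}(v^2)}=-\frac{1+o(1)}j
\qquad\text{uniformly for }0<j\le V/\rho^2 .
\]
Insert Eq.~(\ref{dilute}) into Eq.~(\ref{Uj}) for $j-j_0=O(\sqrt{j_0})$, and use
Eq.~(\ref{allj}) and the concavity of $\mathcal E$ for the other $j$.
Laplace's method gives
\[
A_N\sim VN^{-3/2}\sum_{1\le j\le V/\rho^2}(2\pi j)^{-1/2}e^{\mathcal E(j)}
\sim VN^{-3/2}e^{\mathcal E(j_0)},
\]
which is Eq.~(\ref{goal}). Theorem 4 is proved.

To finish Theorem 3, note that bounded $\lambda$ forces $\rho\to\infty$, a case
treated above. If $\lambda\to\infty$, then for any behavior of $\rho$ we have
$W(N-1,1)/W(N)\ge\lambda\,(1-\frac4{N-1})\to\infty$.
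So both sides of Eq.~(\ref{ground}) tend to zero.

\section{Levels in the critical window}

\claim{Lemma 3}{Let $N\to\infty$ and $\tau(N-\rho_cV)\to\theta\in\R$.
Let $\varphi(a)$ be a bounded real measurable function with $\inf\varphi>-1$,
which vanishes for large positive $a$ and decays exponentially as $a\to-\infty$.
Then $\E_N\prod_k(1+\varphi(a_k))$ has a finite limit.
If $\varphi$ has compact support, the limit is $\det(1+\varphi K_\theta)$.}

The last assertion is convergence of Laplace functionals, and it gives the vague
convergence used in Section III.

\medskip

{\it Proof.} Choose $s_0\ge0$ so that $\varphi=0$ for $a\ge s_0-1$.
We repeat case (d) of Appendix B with the symbol $\phi_\mu(1+\varphi)$.
The variable $\prod_k(1+\varphi(a_k))$ lies in $L^2(\PP)$ and does not depend on
$\tau$. By the Cauchy--Schwarz inequality and Eqs.~(\ref{coeff}) and
(\ref{crude}), the cutoff $\chi$ is again harmless for large $\Lambda$.
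By Eq.~(\ref{Qside}), the bound for $|\im\mu|\ge\delta$ is unchanged.

For $\mu\in\Omega$ we use Eq.~(\ref{exact}) with $\psi(1+\varphi)$ in place of
$\psi$. The operator $T(\psi(1+\varphi))$ has a uniformly bounded inverse,
because $\re[e^{f_\mu}(1+\varphi)]\ge c_0$.
Limits are now taken in $L^2(da)$, as $\tau\to0$ with $s$ fixed.
Then $\psi(\tau a)\to1/R$ boundedly and pointwise. So $T(\psi)^{-1}\to R$
strongly, and $T(\psi\varphi)\to K\varphi K/R$ in trace norm.
By Eq.~(\ref{rules}),
\begin{equation}
\label{detratio}
\frac{\Det T(\psi(1+\varphi))}{\Det T(\psi)}
=\det\bigl[1+T(\psi)^{-1}T(\psi\varphi)\bigr]\to\det(1+K\varphi K).
\end{equation}
This ratio is continuous and uniformly bounded on $\Omega$.

Next we find the local form of $\hat u=\tau^{-1/4}T(\psi)^{-1}e_R=\tau^{-1/4}u$.
From $Ku=u$ and $K\psi u=e_R$ we have $\psi u=e_R-[K,\psi]u$.
Writing out the kernel of the commutator, we get
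\[
\psi(b)\,\hat u(a)=\frac{\gamma\Ai(a)+\sqrt\tau\Ai'(a)}{R-b}
+\Ai(a)\langle v_1,\tilde\eta_bu\rangle
+\sqrt\tau\Ai'(a)\langle v_0,\tilde\eta_bu\rangle,
\]
where $\tilde\eta_b(b')=(i-b')[\psi(b')-\psi(b)]/(b-b')$.
We have $\|\tilde\eta_b\|_\infty\le C(1+|b|)$, and $|\psi|\ge c_0$ for $b\le1$.
So on $a\le s_0$ the function $\hat u$ is bounded by a fixed polynomial in $|a|$,
uniformly for $\mu\in\Omega$. As $b\to0$ and $\mu\to0$, $\tilde\eta_b$ tends
uniformly to $\eta_0$. Hence $\hat u(a)\to{\sf p}_0\Ai(a)$ for fixed $a$ and $s$,
where ${\sf p}_0$ is the limit of ${\sf p}$ at $\mu=0$.

The resolvent identity gives
\[
\tau^{-1/4}T(\psi(1+\varphi))^{-1}e_R=\hat u-g,\qquad
g=T(\psi(1+\varphi))^{-1}K\psi\varphi\hat u .
\]
The vector $g$ is uniformly bounded in $L^2$. For fixed $s$ it tends to
${\sf p}_0(1+K\varphi K)^{-1}K\varphi\Ai$.
The bracket in Eq.~(\ref{exact}) becomes
\begin{equation}
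\label{bracket}
\bigl[{\sf p}Y(s)+{\sf q}\sqrt\tau\,Y'(s)\bigr]
-(R-\mu)\langle\tilde k_s,\psi g\rangle
+(R-\mu)\langle\tilde k_s,\psi\varphi(\hat u-g)\rangle .
\end{equation}
By Eq.~(\ref{subtract}), the second term changes ${\sf p}$ and ${\sf q}$ by
$O(\tau^{1/4})$. For $\re s\ge s_0$, the third term is a combination of $Y(s)$
and $Y'(s)$ with coefficients $O((1+|s|)^{-1})$. All the coefficients are
continuous across the real axis. So the bounds (\ref{bounds}) remain valid with
$c=\tau s_0$.

For fixed $s$, the expression (\ref{bracket}) tends to
${\sf p}_0[Y(s)+\langle\tilde k_s,F_\varphi\rangle]$, where
\[
F_\varphi=\varphi\bigl[\Ai-(1+K\varphi K)^{-1}K\varphi\Ai\bigr]
=(1+\varphi K)^{-1}\varphi\Ai .
\]
Dominated convergence and division by Eq.~(\ref{critical}) give the finite limit
\begin{equation}
\label{limit}
\E_N\prod_k(1+\varphi(a_k))\to
\det(1+K\varphi K)\bigl[1+\langle\hat g,F_\varphi\rangle\bigr],\qquad
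\hat g(a)=e^{-\theta^3/3}\,\mathcal I_\theta\bigl[s\mapsto\tilde k_s(a)\bigr].
\end{equation}

It remains to identify $\hat g$ on $a<s_0$. Direct differentiation shows that
$(\partial_a+\partial_s)\tilde k_s(a)=Y(s)\Ai(a)$. Integrate by parts in
Eq.~(\ref{I}); the boundary terms at $s_0$ cancel. The result is
$\hat g'=\theta\hat g+\Ai$. Moreover $\hat g(a)\to0$ as $a\to-\infty$.
For $\theta<0$ these two properties force
$\hat g(a)=\int_0^\infty e^{\theta y}\Ai(a-y)\,dy=g_\theta(a)$.
Both $\hat g$ and $g_\theta$ are entire in $\theta$, so they agree for all
$\theta$. For compactly supported $\varphi$, the formula for a rank one
perturbation turns the right side of Eq.~(\ref{limit}) into
$\det(1+\varphi K+\varphi\Ai\otimes g_\theta)=\det(1+\varphi K_\theta)$.
$\square$

\end{document}
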